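# Reinforcement Learning with Truncated Criteria: What Stationary Policies Can Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Gábor, Kalmár and Szepesvári express the goal of collecting "enough" reward by cutting off the value function at a threshold in every Bellman backup. We ask what this recursion guarantees, and whether another one, perhaps vector-valued, could guarantee more. Measured by the expected truncated return, its greedy policy earns at least $1-1/e$ of the history-dependent optimum from every state, and this is tight. An explicit change of scale raises the guarantee to $2/e$. No return space or ordering can do better: for every larger constant there is a finite decision process in which no stationary policy, even a randomized one, attains it from all states. For an arbitrary concave utility we determine the best constant up to a factor of 16 by an integral test. The natural extension of the truncated recursion is always within this factor of the best.

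## 1 Introduction

An agent often needs only a certain amount of reward and has no use for more. Suppose that the hungry ass of Gábor et al. [1998] needs two meals and comes to a fork. The left road leads to one plate of food. The right road leads to two plates with probability 0.6, and otherwise to none. An ass that starts at the fork should go right, for 1.2 useful meals on average against 1. An ass that has eaten once on the way should go left, for 2 against 1.6. A rule that looks only at the current position cannot be optimal for both.

Nevertheless, Gábor et al. [1998] treat thresholds by a recursion on the original states:

$$v(x)=\min\Big(R_{\rm crit},\ R(x,\pi(x))+\gamma\sum_y P(x,\pi(x),y)\,v(y)\Big). \tag{1}$$

Read $\gamma$ as a survival probability, and let $G$ be the total reward collected during the agent's life. The 2004 revision of their paper observes that (1) gives only a lower bound on the intended quantity $\min(R_{\rm crit},E[G])$. The ratio between the two is in fact unbounded, as a rare and very large reward shows. We will see that (1) does approximate a different quantity, the expected amount of *useful* reward, $E[\min(R_{\rm crit},G)]$.

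Their framework allows much more than (1). Values may be vectors, they may be compared by a general total ordering, and they may be propagated by a general monotone operator. The output is always one stationary policy, meant to serve all initial states. This suggests our question: *how well can any such scheme handle a truncated criterion, and is (1) the best one?*

Earlier work mostly concerns exact optimality. Exponential utilities admit a Bellman equation [Howard and Matheson, 1972]. Marthe et al. [2023] showed that linear and exponential utilities are essentially the only continuous criteria that dynamic programming optimizes exactly, even if whole return distributions are propagated. Related conditions for time consistency appear in Osogami and Morimura [2012]. Other utilities can be optimized by adding the accumulated reward to the state [Kreps, 1977, Bäuerle and Rieder, 2014, Pires et al., 2025], and this yields the optimum against which we compare. Tercan and Prabhu [2024] give examples in which thresholded Q-learning fails.

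The closest quantitative work we know is that of Iancu et al. [2015]. They study how tightly a static coherent risk measure on a given scenario tree can be approximated by a nested one. For our criterion, the result of Howard and Matheson already implies a guarantee of $1-1/e$, because $(1-1/e)\min(s,1)\le 1-e^{-s}\le\min(s,1)$. We know of no better guarantee, and of no sharp impossibility result.

We show that the exact answer is $2/e$. We also give an approximate counterpart of the theorem of Marthe et al., identifying all concave utilities for which some positive constant can be guaranteed. Both impossibility proofs rest on one lemma: a stationary rule that works in all problems must implicitly rank its prospects on a single scale.

Section 2 defines the recursions and states the theorems. Section 3 treats learning, Section 4 gives examples, and Section 5 concludes. The main proofs are in the Appendix.

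## 2 Truncated dynamic programming

A Markov decision process (MDP) has a finite state set $X$, finite action sets $\mathcal A(x)$, rewards $R(x,a)\ge0$ and substochastic transition probabilities $p(x,a,y)$. With the missing probability the process terminates, after which all rewards and values are zero. We assume that for some $\xi:X\to(0,\infty)$ and $\gamma<1$,

$$\sum_y p(x,a,y)\,\xi(y)\le\gamma\,\xi(x)\qquad\text{for all }x,a. \tag{2}$$

This covers discounted problems, where $p=\gamma P$ and $\xi=1$. It also covers acyclic problems: take $\xi(x)=2^{h(x)}$, with $h(x)$ the length of the longest path from $x$.

A *utility* is a continuous, concave, nondecreasing function $u:[0,\infty)\to[0,\infty)$ with $u(0)=0$ and $u\not\equiv0$. We write $u'$ for its right derivative and $u^{-1}(z)=\inf\{s:u(s)\ge z\}$. With $G=\sum_t R(x_t,a_t)$, put

$$J_\pi(x)=E^\pi_x[u(G)],\qquad J^*(x)=\sup_\pi J_\pi(x),$$

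where the supremum is over all history-dependent randomized policies. A policy is *$c$-optimal* if $J_\pi(x)\ge cJ^*(x)$ for every $x$. Define

$$c(u)=\sup\{c:\text{ every MDP has a $c$-optimal randomized stationary policy}\}.$$

This number bounds the guarantee of every dynamic programming scheme on $X$, whatever its return space, ordering and operator.

Our positive results use only scalar schemes. Given a utility $\phi$, not necessarily equal to $u$, let

$$S_r(z)=\begin{cases}\phi(\phi^{-1}(z)+r),&0\le z<\sup\phi,\\ z,&z\ge\sup\phi,\end{cases}\qquad (\mathcal Qv)(x,a)=S_{R(x,a)}\Big(\sum_y p(x,a,y)v(y)\Big).$$

This is a nested certainty equivalent, in the tradition of Kreps and Porteus [1978]. For $\phi=\min(\cdot,R_{\rm crit})$ it is the recursion (1).

We have $S_r\circ S_m=S_{r+m}$. Moreover $S_r(z)$ is nondecreasing in $z$, while $S_r(z)-z$ is nonincreasing by concavity, so $S_r$ is a non-expansion. By (2), the operator $v\mapsto\max_a(\mathcal Qv)(\cdot,a)$ is then a contraction on nonnegative functions in the norm $\max_x|v(x)|/\xi(x)$. Its fixed point $v^*$ satisfies $v^*\le\sup\phi$. A deterministic stationary policy that maximizes $(\mathcal Qv^*)(x,\cdot)$ in every state is called *$\phi$-greedy*.

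For the truncated criterion we take $R_{\rm crit}=1$, which is only a choice of units. The best scale turns out to be

$$\phi_0(s)=\big(1-\sqrt{1-s}\,\big)\,e^{\sqrt{1-s}}\quad(0\le s\le1),\qquad \phi_0(s)=1\quad(s\ge1).$$

It is a utility, since $\phi_0'(s)=\frac12e^{\sqrt{1-s}}$ on $[0,1)$.

**Theorem 2.1** *Let $u(s)=\min(s,1)$. Then $c(u)=2/e$. More precisely:*

*(a) If $\phi=u$ and $\pi$ is $\phi$-greedy, then $(1-1/e)\,v^*\le J_\pi\le J^*\le v^*$. Such policies need not be $c$-optimal for any $c>1-1/e$.*

*(b) If $\phi=\phi_0$ and $\pi$ is $\phi$-greedy, then $(2/e)\,v^*\le J_\pi\le J^*\le v^*$.*

*(c) For every integer $n\ge1$ and every $c>2/e+1/n$, some acyclic MDP with rewards in $\{0,1/n\}$ and at most two actions per state has no $c$-optimal randomized stationary policy.*

For a general utility, let $g(z)=u'(u^{-1}(z))$ for $0<z<\sup u$, and $g(z)=0$ for $z\ge\sup u$. Let $\hat u(\sigma)=\sup_{s\ge0}(u(s)-\sigma s)$, and define

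$$\Lambda(u)=\inf\Big\{K>0:\ \int_0^\infty \hat u\big(Kg(z)\big)\,\frac{dz}{z^2}\le K\Big\}, \tag{3}$$

with $\inf\emptyset=\infty$. The integral is nonincreasing in $K$. Hence $\Lambda(u)$ is finite exactly when the integral converges for some $K$.

**Theorem 2.2** *For every utility $u$,*

$$\frac1{4\Lambda(u)}\le c(u)\le\frac4{\Lambda(u)}.$$

*In every MDP the $u$-greedy policies are $1/(4\Lambda(u))$-optimal, and hence $c(u)/16$-optimal. In particular, $c(u)>0$ if and only if the integral in (3) converges for some $K$.*

## 3 Learning near-optimal policies

The greedy policies can be learned without knowing the transition probabilities. Let $p=\gamma P$ with $P$ stochastic, let the reward function be known, and suppose that transitions are sampled from $P$. Since $S_r$ is nonlinear, we estimate the quantity to which it is applied, $Q^*(x,a)=\gamma\sum_yP(x,a,y)v^*(y)$. Starting from $Q_0\ge0$, update the visited pair by

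$$Q_{t+1}(x_t,a_t)=(1-\alpha_t)\,Q_t(x_t,a_t)+\alpha_t\,\gamma\max_{b\in\mathcal A(x_{t+1})}S_{R(x_{t+1},b)}\big(Q_t(x_{t+1},b)\big).$$

Assume that $\alpha_t\in[0,1]$ is chosen before $x_{t+1}$ is seen. Assume also that, almost surely, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ along the visits to each pair.

With such step sizes, asynchronous stochastic approximation of a max-norm contraction converges almost surely to its fixed point, provided that the noise has conditional mean zero and conditional variance $O(1+\|Q_t\|^2)$ [Tsitsiklis, 1994]. These hypotheses hold here, with contraction factor $\gamma$, because each $S_r$ is a non-expansion. (Extend $S_r$ by $S_r(z)=S_r(0)$ for $z<0$.)

Thus $Q_t\to Q^*$. Since there are finitely many actions, every policy maximizing $S_{R(x,a)}(Q_t(x,a))$ is eventually $\phi$-greedy. The optimal constant $2/e$ is therefore attained by a Q-learning algorithm that learns one number per state-action pair.

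## 4 Examples

*The original recursion.* Let $u=\phi=\min(\cdot,1)$. A state $y$ pays $1/n$, returns to itself with probability $1-1/n$, and otherwise terminates. In a state $x$ the agent may take $1-1/n$ and terminate, or move to $y$ with no reward. Since $v^*(y)=1$, the greedy policy moves to $y$. It earns

$$\frac1n\sum_{k=0}^{n-1}(1-1/n)^k=1-(1-1/n)^n,$$

whereas $J^*(x)\ge1-1/n$. Letting $n\to\infty$ proves the last sentence of Theorem 2.1(a).

*Power and logarithmic utilities.* For $u(s)=s^\alpha$ with $0<\alpha<1$, the function $\hat u(Kg(z))$ is a positive multiple of $z$. For $u(s)=\ln(1+s)$ we have $g(z)=e^{-z}$, and $\hat u(Kg(z))\ge z-\ln K-1$. In both cases the integral diverges for every $K$, so $c(u)=0$. No recursion on the original states guarantees a positive fraction of the optimum for these criteria.

*A sublinear, unbounded utility.* Let $u'(s)=1/\ln(e+s)$, so that $u(s)\sim s/\ln s$. Then $\hat u(2u'(s))$ vanishes for $s\le e^2-e$ and is always at most $\sqrt{e+s}$. Substituting $z=u(s)$ shows that the integral converges for $K=2$. So $c(u)>0$, although $u$ is not within a constant factor of any linear or exponential utility.

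## 5 Conclusions

Truncating every backup approximates the expected truncated return within the factor $1-1/e$. A change of scale improves this to $2/e$. Additional criteria, other orderings and randomization cannot improve the worst case further. For general concave utilities, the plain nested recursion is optimal up to an absolute constant.

The impossibility results concern policies that must serve all initial states, and their proofs give no bound on the size of the counterexamples. They extend to discounted problems with $\gamma$ near 1, since discounting an acyclic problem of depth $H$ multiplies each value $J_\pi(x)$ by a factor in $[\gamma^H,1]$. We have not determined the best constant for a fixed $\gamma$, nor what can be guaranteed at the same time for a subordinate criterion.

## Appendix

### A.1 The guarantees

Fix $\phi$, a policy and an initial state. Write $R_t=R(x_t,a_t)$, $M_t=\sum_{k<t}R_k$ and $Z_t=v^*(x_t)$. Let $W_t$ be the conditional expectation of $Z_{t+1}$ given the history up to and including $a_t$. Then

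$$Z_t\ge S_{R_t}(W_t),\quad\text{with equality for a $\phi$-greedy policy.} \tag{4}$$

By (2), $E[Z_t]\to0$.

**Lemma A.1** *Let $L(z,m)$ be defined for $0\le z\le\sup\phi$ and $m\ge0$. Suppose that it is convex in $z$, and that*

$$L(z,m)\le u(m)+z,\qquad L(S_r(z),m)\le L(z,m+r)\quad(r\ge0).$$

*Then $J_\pi(x)\ge L(v^*(x),0)$ for every $\phi$-greedy $\pi$.*

*Proof.* By Jensen's inequality and (4),

$$E[L(Z_{t+1},M_{t+1})]\ge E[L(W_t,M_t+R_t)]\ge E[L(Z_t,M_t)].$$

Hence $L(Z_0,0)\le E[u(M_t)]+E[Z_t]$. Let $t\to\infty$. ∎

**Proof of the inequalities in Theorem 2.1(a) and (b).** In both cases $\ln\phi'$ is concave on $[0,1)$, and $\phi'=0$ afterwards. The right derivative of $S_m$ at $\phi(s)$, for $s<1$, is $\phi'(s+m)/\phi'(s)$, which is therefore nonincreasing in $s$. So $S_m$ is concave on $[0,1]$. Under any policy, (4) gives

$$E[S_{M_{t+1}}(Z_{t+1})]\le E[S_{M_t}(S_{R_t}(W_t))]\le E[S_{M_t}(Z_t)].$$

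Since $S_m(z)\ge\phi(m)\ge u(m)$, we obtain $E[u(M_t)]\le Z_0$. Thus $J^*\le v^*$.

For the lower bounds, put $\ell(w)=1-e^{-w}$ in case (a), and $\ell(w)=(2/e)\phi_0(w)$ in case (b), for $0\le w\le 1$. Put $\ell(w)=0$ for $w<0$. (The first choice is the exponential potential familiar from randomized ski rental [Karlin et al., 1994].) We claim that

$$\phi'(s)\ell(w)+\phi(s)\ell'(w)\le1\qquad(s\ge0,\ 0<w<1). \tag{5}$$

For $s\ge1$ this says $\ell'\le1$, which holds in both cases. Let $s<1$. In case (a) the left side is $1-(1-s)e^{-w}$. In case (b) it is $(2-y)e^{y-1}$ with $y=\sqrt{1-s}+\sqrt{1-w}$, and this expression has maximum 1, at $y=1$.

Now take $L(z,m)=u(m)+z\,\ell(1-m)$. The function $\tau\mapsto L(S_{r-\tau}(z),m+\tau)$ is Lipschitz on $[0,r]$. Where $m+\tau<1$, its derivative is almost everywhere nonnegative by (5), applied with $s=\phi^{-1}(z)+r-\tau$ and $w=1-m-\tau$. Where $m+\tau\ge1$, the function is constant. Comparing its endpoints shows that Lemma A.1 applies. Hence $J_\pi\ge\ell(1)v^*$. ∎

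**Proof of the guarantee in Theorem 2.2.** Let $\phi=u$ and

$$L(z,m)=\tfrac12\big(u(m)+\max(z,u(m))\big).$$

If $z\ge u(m)$, then $S_r(z)-z\le u(m+r)-u(m)$. If $z<u(m)$, then $S_r(z)\le u(m+r)$. In either case

$$2L(S_r(z),m)\le u(m+r)+\max(z,u(m))\le2L(z,m+r).$$

Lemma A.1 gives $J_\pi\ge v^*/2$ for every $u$-greedy $\pi$.

It remains to show that $J^*\le2Kv^*$ for every $K$ admissible in (3). Consider any policy. By (4), $Z_t$ is a nonnegative supermartingale. If $Z_0=0$, no reward is ever received, so assume $Z_0>0$. Let $\bar Z=\max_tZ_t$. When $R_t>0$, concavity of $u$ and the fact that $g$ is nonincreasing give

$$Z_t-W_t\ge S_{R_t}(W_t)-W_t\ge R_t\,g(S_{R_t}(W_t))\ge R_t\,g(\bar Z).$$

The inequality between the outer terms also holds when $R_t=0$. Summing over $t$ yields $E[G\,g(\bar Z)]\le Z_0$.

We finish with the maximal inequality $\Pr(\bar Z\ge z)\le Z_0/z$, as in prophet inequalities for dependent variables [Hill and Kertz, 1983]. It shows that $\bar Z$ is stochastically dominated by a variable with density $Z_0/z^2$ on $[Z_0,\infty)$. Since $\hat u(Kg(z))$ is nonnegative and nondecreasing in $z$, it follows that $E[\hat u(Kg(\bar Z))]\le KZ_0$. Taking expectations in

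$$u(G)\le Kg(\bar Z)\,G+\hat u(Kg(\bar Z))$$

gives $E[u(G)]\le2KZ_0$. ∎

### A.2 A stationary rule ranks on a single scale

Fix a utility $u$ and $c>0$. We build an infinite decision process whose states are the finite expressions, or *terms*, generated as follows:

- The term $\mathbf 0$ terminates.
- The term $r+x$, for $r>0$, pays $r$ and moves to $x$.
- The *lottery* $tx\oplus(1-t)y$, for $t\in[0,1]$, moves to $x$ with probability $t$ and otherwise to $y$.
- The *choice* $x\vee y$ has two actions, leading to $x$ and to $y$.

Only terms of the second kind pay a reward. The subterms of finitely many terms form an acyclic MDP. **Assume that each of these MDPs has a $c$-optimal randomized stationary policy.**

A stationary policy on all terms is a point of a product of copies of $[0,1]$, one for each choice term. For each $x$, the condition $J_\pi(x)\ge cJ^*(x)$ defines a closed subset of this compact space. By assumption these subsets have the finite intersection property. So one stationary policy $\pi$ is $c$-optimal at all terms, and we fix it from now on. Everything in this subsection remains valid if only the reward $r=1/n$ is permitted.

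Let $J^*(x,m)$ be the supremum of $E_x[u(m+G)]$ over all policies. It is averaged by lotteries and maximized by choices, and $J^*(r+x,m)=J^*(x,m+r)$. Define the *profile* of $x$ by

$$\lambda_x(m)=E^\pi_x[u(m+G)-u(m)],\qquad m\ge0.$$

By concavity, $0\le\lambda_x\le\lambda_x(0)=J_\pi(x)$. Because $\pi$ is stationary, profiles are averaged by lotteries, and $\lambda_{x\vee y}$ is a convex combination of $\lambda_x$ and $\lambda_y$. For the same reason $\lambda_{r+x}=D_r\lambda_x$, where

$$(D_r\mu)(m)=u(m+r)-u(m)+\mu(m+r).$$

Let $O$ be the cone of bounded functions on $[0,\infty)$ with positive infimum. It is open in the supremum norm, and $D_r$ maps it into itself. Say that $\mu\in O$ *covers* $x$ if $\lambda_x\le\mu$. In that case $D_r\mu$ covers $r+x$. Put

$$\Psi(\mu)=\sup\{J^*(x):\mu\text{ covers }x\}.$$

This function is nondecreasing, and forming lotteries shows that it is concave. From $c$-optimality, and from lotteries with $\mathbf 0$, we get

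$$0\le\Psi(\mu)\le\mu(0)/c,\qquad \Psi(t\mu)\ge t\,\Psi(\mu)\quad(0<t\le1). \tag{6}$$

Although $\Psi$ refers only to optimal values at $m=0$, it orders those at all $m$.

**Lemma A.2** *Let $\mu,\nu\in O$ satisfy $\Psi(\nu)>\Psi(\mu)$, and let $\mu$ cover $x$. Then $\nu$ covers a term $x'$ with $J^*(x',m)\ge J^*(x,m)$ for all $m\ge0$.*

*Proof.* Call $x'$ *good* if $J^*(x',\cdot)\ge J^*(x,\cdot)$. A lottery between good terms is good, and so is a choice between a good term and any term. Let $U$ be the set of elements of $O$ that cover a good term. It is convex and upward closed, and it contains $\mu$. Suppose that $\nu\notin U$.

For $\theta\in O$ define $\kappa(\theta)=\sup\{t>0:\theta/t\in U\}$. We have $\theta/t\ge\mu$ for small $t$ and $\theta/t\le\nu$ for large $t$, so $0<\kappa<\infty$. The function $\kappa$ is positively homogeneous, and it is concave because $U$ is convex. Also $\kappa\ge1$ on $U$, and $\kappa(\theta)>1$ implies $\theta\in U$. In particular, $\kappa(\nu)\le1\le\kappa(\mu)$.

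Let $V$ be the linear span of $\mu$ and $\nu$. The finite concave functions $\Psi$ and $\kappa$ are locally Lipschitz on the relatively open set $O\cap V$. Take $\theta\in O\cap V$ with $\kappa(\theta)=1$. By homogeneity, a supergradient of $\kappa$ at $\theta$ is a linear functional $\eta$ on $V$ with $\eta(\theta)=1$ and $\eta\ge\kappa$ on $O\cap V$. We claim that

$$\zeta\in O\cap V,\quad\eta(\zeta)\le1\quad\Longrightarrow\quad\Psi(\zeta)\le\Psi(\theta). \tag{7}$$

By continuity we may assume $\eta(\zeta)<1$. Let $\zeta$ cover $y$, and let $\varepsilon>0$. The function $(1+\varepsilon)\theta$ covers a good term $x'$. The good term $y\vee x'$ is covered by

$$\theta_\varepsilon=t_\varepsilon\zeta+(1-t_\varepsilon)(1+\varepsilon)\theta,$$

where $t_\varepsilon$ is the probability that $\pi$ chooses $y$ there. Therefore

$$1\le\kappa(\theta_\varepsilon)\le\eta(\theta_\varepsilon)\le1+\varepsilon-t_\varepsilon(1-\eta(\zeta)).$$

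As $\varepsilon\to0$ this forces $t_\varepsilon\to0$, so $\theta_\varepsilon\to\theta$. Hence $J^*(y)\le J^*(y\vee x')\le\Psi(\theta_\varepsilon)\to\Psi(\theta)$. Taking the supremum over $y$ proves (7).

Now put $\mu_\tau=(1-\tau)\mu+\tau\nu$ and $\theta(\tau)=\mu_\tau/\kappa(\mu_\tau)$ for $0\le\tau\le1$. Both $\theta(\cdot)$ and $\Psi(\theta(\cdot))$ are Lipschitz. Let $\tau\in(0,1)$ be a point where both are differentiable, and let $\eta$ be the functional belonging to $\theta(\tau)$. Since $\eta(\theta(\cdot))\ge1$, with equality at $\tau$, we have $\eta(\theta'(\tau))=0$. By (7), for small $h$ of either sign,

$$\Psi(\theta(\tau+h))=\Psi\big(\theta(\tau)+h\theta'(\tau)\big)+o(|h|)\le\Psi(\theta(\tau))+o(|h|).$$

So $\Psi(\theta(\cdot))$ has derivative zero almost everywhere, and is constant. But $\nu\le\theta(1)$ and $\theta(0)\le\mu$. This gives $\Psi(\nu)\le\Psi(\mu)$, a contradiction. ∎

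### A.3 Proof of Theorem 2.1(c)

Let $u=\min(\cdot,1)$, and permit only the reward $r=1/n$. We show that the assumption of A.2 implies $c\le2/e+1/n$.

*Thresholds.* For $0\le i\le n$, let $U_i$ consist of those $\mu\in O$ that cover a term with $J^*(x,1-i/n)=1$. Then $O=U_0\supset U_1\supset\dots\supset U_n$ and $D_{1/n}U_i\subset U_{i+1}$. In particular no $U_i$ is empty. Put $a_i=\inf_{U_i}\Psi$. From (6), $\Psi\le1$ and $J^*(x,m)\le J^*(x)+m$, we get

$$0=a_0<a_1\le\dots\le a_n=1.$$

By Lemma A.2, $\Psi(\nu)>a_i$ implies $\nu\in U_i$.

Let $d(i,j)=\inf_{\mu\in U_i}\mu(1-j/n)$ for $0\le i,j\le n$. Every profile vanishes at $m=1$, so $d(i,0)=0$. By (6), $d(i,n)\ge ca_i$. Furthermore,

$$d(i+1,j+1)\le\frac1n+d(i,j)\quad(i,j<n),\qquad d(k,j)\le\frac{a_k}{a_i}\,d(i,j)\quad(k\le i,\ i\ge1). \tag{8}$$

The first inequality follows by applying $D_{1/n}$. The second follows from $U_i\subset U_k$ if $a_k=a_i$. Otherwise take $\mu\in U_i$ and $a_k/a_i<t\le1$. Then $\Psi(t\mu)\ge ta_i>a_k$, so $t\mu\in U_k$, and we let $t\downarrow a_k/a_i$.

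*A second sequence.* Define $b_0=0$ and

$$b_{j+1}=\min_{0\le i<n}f_i(b_j),\qquad f_i(b)=\frac{1/n+a_ib}{a_{i+1}}.$$

Since $b_1>0$ and the $f_i$ are nondecreasing, the sequence $(b_j)$ is nondecreasing.

The minimizing indices can be chosen so that $n-1=i_0\ge i_1\ge\cdots$. Indeed, $n-1$ is a minimizer at $b_0=0$. For $j\ge1$ and $k>i_j$, the affine function $f_{i_j}-f_k$ is nonnegative at $0$ and nonpositive at $b_j>0$. It is therefore nonpositive at $b_{j+1}$, so $k$ is not needed there.

We claim that $d(k,j+1)\le a_kb_{j+1}$ for all $j<n$ and $k\le i_j+1$. We have $d(i_j,j)\le a_{i_j}b_j$, trivially for $j=0$ and by induction otherwise. The first inequality in (8) gives $d(i_j+1,j+1)\le a_{i_j+1}b_{j+1}$, and the second extends this to smaller $k$.

Taking $j=n-1$ and $k=1$ gives $ca_1\le d(1,n)\le a_1b_n$. Thus $c\le b_n$.

*Bounding $b_n$.* Put $\beta_j=b_j/b_n$ and $\delta=1/(nb_n)$. By the definition of $(b_j)$,

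$$a_{i+1}\beta_{j+1}-a_i\beta_j\le\delta\qquad(0\le i,j<n).$$

The cases $j=n-1$ and $i=n-1$ show that all increments of $(a_i)$ and $(\beta_j)$ are at most $\delta$. Define $A(z)=a_{i+1}-a_i$ on $(a_i,a_{i+1}]$, and $B(y)=\beta_{j+1}-\beta_j$ on $(\beta_j,\beta_{j+1}]$. For $z$ and $y$ in these intervals,

$$yA(z)+zB(y)\le\beta_{j+1}A(z)+a_{i+1}B(y)=a_{i+1}\beta_{j+1}-a_i\beta_j+A(z)B(y)\le\delta+\delta^2.$$

The integrals of $1/A$ and $1/B$ over $(0,1]$ are each at most $n$. Substitute $z=(1-t)e^t$ in the first and $y=te^{1-t}$ in the second. Both maps are monotone bijections of $(0,1)$, with $y\,|z'|=et^2$ and $z\,y'=e(1-t)^2$. The Cauchy–Schwarz inequality gives

$$2n\ge e\int_0^1\Big(\frac{t^2}{yA(z)}+\frac{(1-t)^2}{zB(y)}\Big)dt\ge e\int_0^1\frac{dt}{yA(z)+zB(y)}\ge\frac e{\delta+\delta^2}.$$

Finally,

$$nc\le nb_n=\frac1\delta\le\frac1{\delta+\delta^2}+1\le\frac{2n}e+1.$$

This proves (c). Letting $n\to\infty$ and using (b) gives $c(u)=2/e$. ∎

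### A.4 Proof of the upper bound in Theorem 2.2

Let $0<c<c(u)$, so that A.2 applies with all rewards permitted. We show that $\Lambda(u)\le4/c$. For $q>0$ put

$$F(q,r)=\sup\{J^*(x,r):J_\pi(x)<q\},\qquad\psi(q)=F(q,0).$$

Then $0<\psi(q)\le q/c$. Also, $\mu(0)<q$ implies $\Psi(\mu)\le\psi(q)$.

We first prove that

$$F(q,r)\le\psi(q)\Big(1+\frac r{u^{-1}(q)}\Big)\qquad(0<q<\sup u,\ r>0). \tag{9}$$

Write $z=\psi(q)$. It suffices to consider a term $x$ with $J_\pi(x)<q$ and $z':=J^*(x,r)>z$. For small $\varepsilon>0$, the function $\mu=\lambda_x+\varepsilon$ covers $x$ and has $\Psi(\mu)\le z$.

Fix $t\in(z/z',1)$. If $\Psi(\nu)>z$, then by Lemma A.2, $\nu$ covers a term $x'$ with $J^*(x',r)\ge z'$. Hence $\Psi(D_r\nu)\ge z'$, and (6) gives $\Psi(tD_r\nu)>z$. This step can be repeated indefinitely.

Start from $\nu_0=D_r\mu$, for which $\Psi(\nu_0)\ge z'>z$, and put $\nu_{k+1}=tD_r\nu_k$. Then $\Psi(\nu_k)>\psi(q)$ for every $k$, and consequently

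$$q\le\nu_k(0)=\sum_{j=1}^kt^j\big(u(jr)-u((j-1)r)\big)+t^k\nu_0(kr).$$

The right side tends to $E[u(rN)]$, where $\Pr(N\ge j)=t^j$. By Jensen's inequality, $u^{-1}(q)\le rt/(1-t)$. Letting $t\downarrow z/z'$ gives $z'\le z(1+r/u^{-1}(q))$, which proves (9).

Concavity of $u$ gives $g(q/2)\ge q/(2u^{-1}(q))$. Hence (9) implies

$$F(q,r)\le\psi(q)+\frac2c\,g(q/2)\,r.$$

This also holds for $q>\sup u$, since then $\psi(q)=\sup u$.

In the other direction, form an equal lottery between $\mathbf 0$ and any term with $J_\pi(x)<2q$. This shows that $F(q,r)\ge\frac12\psi(2q)+\frac12u(r)$. Combine the two bounds, put $q=2z$, and take the supremum over $r$. For all $z>0$ with $2z\ne\sup u$, we obtain

$$\hat u\Big(\frac4c\,g(z)\Big)\le2\psi(2z)-\psi(4z).$$

Write $\chi(q)=\psi(q)/q\in[0,1/c]$. The integral now telescopes:

$$\int_\varepsilon^{1/\varepsilon}\hat u\Big(\frac4c\,g(z)\Big)\frac{dz}{z^2}\le4\int_\varepsilon^{1/\varepsilon}\big(\chi(2z)-\chi(4z)\big)\frac{dz}z\le4\int_{2\varepsilon}^{4\varepsilon}\chi(q)\,\frac{dq}q\le\frac{4\ln2}c.$$

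Letting $\varepsilon\to0$ shows that $K=4/c$ is admissible in (3). ∎
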